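# Lookahead Can Enlarge the Worst-Case Generalization Gap: Long Inner Loops on Smooth Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for Lookahead and Sharpness-Aware Lookahead (SALA) improve as the outer-loop rate $\alpha$ decreases. This is commonly read as evidence that lookahead helps generalization. We show that the true worst case can behave in the opposite way. We study bounded, $1$-smooth, non-convex losses in unrestricted dimension, with $n$ samples, $T$ rounds, $k\ge n$ inner steps per round, step size $s/k$, and a zero or sufficiently small perturbation radius. The standard argument bounds the generalization gap by $O(A/n)$, where $A=(1-\alpha+\alpha e^s)^T$. If $\alpha^2(1-\alpha)^2s$ exceeds an absolute constant, $T\le n$ and $A^{1-\varepsilon}\ge\sqrt n$, we prove the lower bound $\Omega(\min\{1,A^{1-\varepsilon}/n\})$. The losses have derivatives of every order bounded independently of $n$ and $T$. If instead $(1-\alpha)^2s\le1/4$, which includes the base optimizer $\alpha=1$, a Lipschitz Hessian limits the gap to $O(A^{1/2+\varepsilon}n^{-3/4})$. Consequently, for every $\alpha\in(0,1)$ and all sufficiently large $s$, there is a loss class on which the base optimizer has worst-case gap $O(n^{-1/5})$ and lookahead has worst-case gap $\Omega(1)$, at the same step size and number of steps.

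## 1 Introduction

When a model can fit its training set in many ways, the optimizer decides how well it generalizes. Lookahead (Zhang et al., 2019) runs a base optimizer for $k$ steps and keeps a fraction $\alpha$ of the resulting displacement. With Sharpness-Aware Minimization (SAM; Foret et al., 2021) as the base optimizer, it becomes SALA (Tan et al., 2024).

Anonymous (2026) recently analyzed SALA on smooth non-convex losses with values in $[0,1]$. For step sizes of order $1/(kt)$, radius $1/n$ and training loss $O(1/n)$, that work reports a generalization gap $O(T^\alpha\log T/n)$. It concludes that lowering $\alpha$ buys generalization at the price of slower optimization. Its proof multiplies, over the rounds, the largest factor by which a round can stretch a perturbation. That factor increases with $\alpha$ for every step size, so the method always favors smaller $\alpha$. A comparison of upper bounds, however, leaves the following question open.

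*At a fixed step size and number of steps, can lookahead make the worst-case generalization gap larger?*

It can, by a polynomial factor in $n$. Our contributions concern single-sample inner loops with $k\ge n$ steps.

- **A nearly tight lower bound (Theorem 3.1).** For constant steps and long inner loops, the exponent of the stretching factor in the stability bound cannot be improved. Bounding higher derivatives does not help. When $k\ge8n\log n$, the constant gap occurs together with training loss $O(1/n)$.
- **An upper bound for short loops (Theorem 3.3).** For the base optimizer, and for lookahead with short inner loops, a Lipschitz Hessian essentially halves that exponent once the stretching factor exceeds $\sqrt n$. SAM contributes an additive term proportional to its radius.
- **A reversal (Corollary 4.1).** For long inner loops and radius at most $n^{-5/4}$, the worst-case gap over a fixed class of losses with Lipschitz Hessian is not monotone in $\alpha$.

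### 1.1 Related Works

**Lookahead Optimizer.** Zhou et al. (2021) and Li & Lei (2025) bound the generalization gap of SGD-based lookahead. Tan et al. (2024) and Anonymous (2026) do so for SALA. These are upper bounds that decrease with $\alpha$. Wang et al. (2020) prove convergence to stationary points for small inner steps. We know of no earlier result in which lookahead has a polynomially larger worst-case gap than its own base optimizer at the same step size.

**Algorithmic Stability and Generalization.** The stretching argument is due to Hardt et al. (2016). Zhang et al. (2021) show that constant-step SGD on two chosen neighboring datasets can diverge exponentially, which does not by itself give a generalization gap. Kuzborskij & Lampert (2018) use a Lipschitz Hessian to obtain bounds in terms of the curvature at initialization. Storing the sample in the iterate is an idea from convex lower bounds (Amir et al., 2021; Livni, 2024). Schliserman et al. (2025) show that SAM can overfit through its perturbation step. Our lower bound also holds at radius zero.

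Theorem 3.3 borrows two further ideas. The exponent $1/2$ is modeled on Yomdin's (1987) theorem on volume growth under smooth maps. Lemma A.4 is an anti-concentration inequality in the spirit of Erdős (1945) and Kane (2014), and its proof uses the discrete Skorokhod isometry (see Privault, 2008). We prove the forms that we need.

## 2 Preliminaries

### 2.1 Generalization in Algorithmic Analysis

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$. Write $F_S(w)=\frac1n\sum_if(w,z_i)$ and $F_{\mathcal D}(w)=\mathbb E_zf(w,z)$. The generalization gap of the output $w_T$ is
$$\epsilon_{gen}=\mathbb E[F_{\mathcal D}(w_T)-F_S(w_T)].$$
Vectors carry the Euclidean norm and derivatives carry the operator norm.

**Assumption 2.1.** *For each $z$, the function $f(\cdot,z):\mathbb R^d\to[0,1]$ has a $1$-Lipschitz gradient.*

This is the loss class of Anonymous (2026), rescaled so that $L=1$. Applying $\|\nabla f\|^2\le2f$ to $f$ and to $1-f$ gives $\|\nabla f\|\le1$.

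**Assumption 2.2.** *For each $z$, the Hessian of $f(\cdot,z)$ is $M$-Lipschitz.*

### 2.2 Sharpness-Aware Lookahead Algorithm

Set $w_0=0$. Round $t=1,\dots,T$ starts from $v=w_{t-1}$ and performs $k$ steps
$$v\leftarrow v-\eta_t\nabla f\Big(v+\rho\frac{\nabla f(v,z_i)}{\|\nabla f(v,z_i)\|},\,z_i\Big),$$
each with a fresh uniform index $i\in\{1,\dots,n\}$, and with $0/0=0$. It then sets $w_t=(1-\alpha)w_{t-1}+\alpha v$. The choice $\rho=0$ gives SGD-based lookahead, and $\alpha=1$ gives the base optimizer.

**Definition 2.3.** *The length of round $t$ is $s_t=k\eta_t$. Its stretching factor is $\ell_t=1-\alpha+\alpha e^{s_t}$. We write $A_{t',t}=\prod_{t'<u\le t}\ell_u$ and $A=A_{0,T}$.*

The argument of Hardt et al. (2016) gives the following baseline.

**Lemma 2.4.** *Under Assumption 2.1, if all $s_t\le s$, then $|\epsilon_{gen}|\le\frac{2e^s}{\alpha}\big(\frac1n+\rho\big)A$.*

## 3 Main Results

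Proofs are collected in the appendix.

### 3.1 Lower Bound for Long Inner Loops

**Theorem 3.1.** *There is an absolute constant $C_*\ge100$ with the following property. Fix $\alpha,\varepsilon\in(0,1)$ and $s$ with*
$$\alpha^2(1-\alpha)^2s\ge C_*.\tag{1}$$
*Then there are constants $c>0$, $n_0$ and $M_3,M_4,\dots$, depending only on $(\alpha,s,\varepsilon)$, such that the following holds.*

*Let $n\ge n_0$, $T\le n\le k$, $\eta_t=s/k$ and $A^{1-\varepsilon}\ge\sqrt n$. There are a distribution and a $C^\infty$ loss, satisfying Assumption 2.1 and $\|\nabla^lf\|\le M_l$ for all $l\ge3$, on which SALA with any $\rho\in[0,1/n]$ has*
$$\epsilon_{gen}\ge c\min\Big\{1,\frac{A^{1-\varepsilon}}n\Big\}.$$
*If also $A^{1-\varepsilon}\ge n$ and $k\ge8n\log n$, then $\mathbb EF_S(w_T)\le3/n$.*

**Remark 3.2.** In this regime, Lemma 2.4 is tight up to a factor $O(A^\varepsilon)$. The last statement shows that the small-training-loss hypothesis of Anonymous (2026) does not prevent a constant gap.

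The construction rests on the fact that interpolation leaves a curved descent path. It can therefore land at the top of a new path, far from every point visited so far. A single bounded loss can then present a different objective in every round (Lemma A.1). We use these rounds to alternate between growing a vector at a saddle and replacing its direction by a tensor power. Each such stage releases a fixed amount of loss. A descent method could afford only boundedly many stages, whereas lookahead regains the loss at each interpolation.

### 3.2 Learning Guarantee for Short Inner Loops

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, with $\alpha\in(0,1]$ and $k\ge n$. Suppose that all $s_t\le s$, where*
$$(1-\alpha)^2s\le\tfrac14.\tag{2}$$
*For every $\varepsilon>0$ there is a constant $C=C(\alpha,s,M,\varepsilon)$ such that, in every dimension,*
$$|\epsilon_{gen}|\le C\Big(\frac{A^{1/2+\varepsilon}}{n^{3/4}}+\rho A\Big).$$

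**Remark 3.4.** Condition (2) always holds at $\alpha=1$. For $\alpha\ge1/2$, the thresholds on $s$ in (1) and (2) agree up to an absolute constant.

The schedule $\eta_t=1/(4kt)$ of Anonymous (2026) satisfies (2) and has $A=\Theta(T^{\alpha/4})$. For that schedule and $\rho\le1/n$, Lemma 2.4 gives $O(T^{\alpha/4}/n)$ with no hypothesis on the training loss. Under the assumptions of Theorem 3.3, one also gets $O(T^{\alpha/8+\varepsilon}n^{-3/4}+\rho T^{\alpha/4})$.

## 4 Impact of Lookahead

Fix $n,k,T,\rho$ and the step sizes. Let $\mathcal G_M(\alpha)$ be the supremum of $|\epsilon_{gen}|$ over all dimensions, distributions and losses satisfying Assumptions 2.1 and 2.2.

**Corollary 4.1.** *Let $\alpha\in(0,1)$ and $s$ satisfy (1). There are $M,c,C>0$, depending only on $(\alpha,s)$, such that for all large $n$, all $k\ge n$ and all $\rho\in[0,n^{-5/4}]$, the choice $\eta_t=s/k$ and $T=\lceil1.05(\log n)/s\rceil$ gives*
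$$\mathcal G_M(e^{-s})\le Cn^{-9/10},\qquad\mathcal G_M(\alpha)\ge c,\qquad\mathcal G_M(1)\le Cn^{-1/5}.$$
*The last bound holds for every schedule with $\eta_t\le s/k$.*

**Remark 4.2.** Since $e^{-s}<\alpha<1$, the worst-case gap is neither increasing nor decreasing in the outer-loop rate. The base optimizer has a vanishing gap on every problem in the class, whether it uses step size $s/k$ or the rescaled step size $\alpha s/k$. Lookahead has a smaller stretching factor than the former, yet it can have a constant gap. Table 1 summarizes the two regimes.

**Table 1.** Worst-case gap under a Lipschitz Hessian, for $\rho=0$ and $k\ge n$. The last row assumes the conditions of Theorem 3.1 and $M\ge M_3$.

| Regime | Upper bound | Lower bound |
|---|---|---|
| Base optimizer, or short loops (2) | $O(\min\{A/n,\ A^{1/2+\varepsilon}n^{-3/4}\})$ | not studied here |
| Long loops (1) | $O(A/n)$ | $\Omega(\min\{1,A^{1-\varepsilon}/n\})$ |

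## 5 Conclusion

With long inner loops, lookahead removes a protection against overfitting that bounded losses with Lipschitz Hessians give to descent methods. Its stability bound is then nearly tight, while that of its base optimizer is not. The principle that smaller $\alpha$ generalizes better therefore cannot be extended to constant step sizes, even in the worst case. This does not contradict bounds proved for the decaying schedule of Anonymous (2026), whose inner loops are short.

The result is asymptotic. Its constants are large, its dimension can be exponential in $n$ or larger, and the hard loss depends on $(\alpha,s,\varepsilon,n,T)$. We leave open the case $k\ll n$ and the range of $s$ between (1) and (2).

## A Proofs of the Main Results

### A.1 Lemmas and Definitions

Theorem 3.1 uses only Lemma A.1. The other lemmas serve the upper bounds.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The map $x\mapsto\psi(\|x\|)$ is a compactly supported smooth function of $\|x\|^2$, so its derivatives have dimension-free bounds.

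**Lemma A.1 (one objective per round).** *Assume (1) with $C_*$ large enough, and let $\kappa\in[1/2,1)$. There are $r>0$ and $n_0$, depending only on $(\alpha,\kappa)$, such that the following holds for $n\ge n_0$ and $T\le n\le k$.*

*Let $g_1,\dots,g_{T+1}$ be $C^\infty$ losses in a variable $y$, with values in $[0,16]$ and $\|\nabla^2g_t\|\le\kappa$. There is a $C^\infty$ loss $f$ in the variable $w=(x,ry)$ that satisfies Assumption 2.1 and has these properties.*

*(a) The norm $\|\nabla^lf\|$ is bounded in terms of $l,\alpha,\kappa$ and uniform bounds on the first $l$ derivatives of the $g_t$.*

*(b) For $\eta=s/k$ and $\rho\le1/n$, each inner step of round $t$ acts on $y$ by*
$$y\leftarrow y-\eta\nabla g_t\big(y+\xi\nabla g_t(y,z),z\big)\quad\text{for some }\xi\in[0,3s/n].$$

*(c) If $w_T=(x,ry)$ is the output, then $f(w_T,z)=r^2g_{T+1}(y,z)$ for every $z$.*

*Proof.* For $a\in\mathbb R^2$ and $\tau\in[0,1]$ put
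$$V(a)=\frac{(a_1-1)^2+2(a_2-1)^2}{2s},\qquad h(a)=a_2-2a_1+a_1^2,\qquad\pi(\tau)=(1-e^{-\tau},1-e^{-2\tau}).$$
Then $h$ vanishes on the curve $\pi$. Let $q=\alpha\pi(1)$ and $\delta=\alpha(1-\alpha)/50$. We have
$$|h(q)|=\alpha(1-\alpha)(1-1/e)^2\ge19\delta.$$

For $x=(x_1,\dots,x_{T+1})\in(\mathbb R^2)^{T+1}$ define
$$d_t(x)^2=\sum_{u<t}\|x_u-q\|^2+\sum_{u>t}\|x_u\|^2,\qquad\gamma_t(x)=\psi\Big(\frac{|h(x_t)|}\delta\Big)\psi\Big(\frac{\|x_t\|}2\Big)\psi\Big(\frac{d_t(x)}\delta\Big).$$
These gates satisfy $\|\nabla^l\gamma_t\|\le C_l\delta^{-l}$. Their supports are disjoint. Indeed, on the support of $\gamma_{t'}$ with $t'>t$ we have $\|x_t-q\|\le2\delta$. Since $\|\nabla h\|\le3$ on that ball, $|h(x_t)|\ge13\delta$.

Set
$$f(w,z)=\sum_{t=1}^{T+1}\gamma_t(x)\big(V(x_t)\mathbf 1_{t\le T}+r^2g_t(y,z)\big).$$
At most one summand is active near any point, which gives (a).

The Hessian in $w$ is a block-diagonal matrix plus a remainder. The $x$-block has norm at most $\|\nabla^2(\gamma_tV)\|\le C/(s\delta^2)\le1/2$, by (1). The other block is $\gamma_t\nabla^2g_t$, of norm at most $\kappa$. Since $\|\nabla g_t\|^2\le32$, the remainder has norm at most $C(r/\delta+r^2/\delta^2)$, which is at most $1-\kappa$ for small $r$. Also $0\le f\le C/s+16r^2\le1$. So Assumption 2.1 holds.

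We claim that round $t$ starts with $\|x_u-q\|\le C/n$ for $u<t$ and $x_u=0$ for $u\ge t$, where $C$ is absolute. Suppose so. Then $d_t\le C/\sqrt n<\delta$. As long as $\gamma_t\equiv1$ near the query points, the only block of $x$ that moves is $x_t$, and it follows
$$x_t\leftarrow x_t-\tfrac1k\operatorname{diag}(1,2)\big(\hat x_t-(1,1)\big),\qquad\|\hat x_t-x_t\|\le1/n.$$
This is a nonexpansive Euler scheme for $\pi$ with error $O(1/(kn))$ per step. After $j$ steps, $x_t$ and $\hat x_t$ are therefore within $C/n$ of $\pi(j/k)$. For large $n$ this keeps $\gamma_t\equiv1$ near all query points of the round. Interpolation then puts $x_t$ within $C/n$ of $q$, which proves the claim.

During the round, $\|\nabla f\|\ge\|\nabla V(x_t)\|\ge1/(3s)$. Hence (b) holds with $\xi=\rho/\|\nabla f\|$. The claim at $t=T+1$ gives (c). ∎

For the upper bounds, fix the sequence of sampled indices and $2n$ data points $z_i^{\pm1}$. For $\sigma\in\{\pm1\}^n$, run the algorithm with $\rho=0$ on $(z_i^{\sigma_i})_i$. Every iterate is now a function on the cube.

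Let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Write $\Delta_iX(\sigma)=X(\sigma^i)-X(\sigma)$, and $\Delta_{ij}=\Delta_i\Delta_j$ for $i\ne j$. Put $[v]=\min\{1,\|v\|\}$.

Now take the data points i.i.d., and the indices and $\sigma$ uniform. The usual exchange identity gives $\epsilon_{gen}=\frac1n\sum_i\mathbb E\big(f(w_T(\sigma^i),z_i^{\sigma_i})-f(w_T(\sigma),z_i^{\sigma_i})\big)$, so
$$|\epsilon_{gen}|\le\frac1n\,\mathbb E\sum_i[\Delta_iw_T].\tag{3}$$

Let $\omega_{i,t}$ be $\eta_t$ times the number of draws of index $i$ in round $t$, so that $\sum_i\omega_{i,t}=s_t$. Since $\alpha s_u\le\ell_u-1$ and $\ell_u\le e^s$, telescoping gives
$$\sum_{t'<u\le t}\frac{s_u}{A_{t',u-1}}\le\frac{e^s}\alpha,\qquad\sum_{t'<u\le t}s_uA_{t',u-1}\le\frac{A_{t',t}}\alpha.\tag{4}$$

**Lemma A.2.** *Let Assumption 2.1 hold and all $s_u\le s$. For $t'\le t$ put $p_i=\|\Delta_iw_{t'}\|+2\sum_{t'<u\le t}\omega_{i,u}/A_{t',u-1}$. Then $\|\Delta_iw_t\|\le A_{t',t}\,p_i$. Under Assumption 2.2 there is $C_1=C_1(\alpha,s,M)\ge1$ with*
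$$\|\Delta_{ij}w_t\|\le A_{t',t}\|\Delta_{ij}w_{t'}\|+C_1A_{t',t}^2\,p_ip_j.$$

*Proof.* An inner step multiplies $\|\Delta_iv\|$ by at most $1+\eta_u$, and adds at most $2\eta_u$ if it draws $i$. Put $b_{i,u}=\|\Delta_iw_{u-1}\|+2\omega_{i,u}$. Then $\|\Delta_iv\|\le e^{s_u}b_{i,u}$ throughout round $u$, and $\|\Delta_iw_u\|\le\ell_ub_{i,u}$. By induction $b_{i,u}\le A_{t',u-1}p_i$, which gives the first claim.

If the drawn index is neither $i$ nor $j$, the second difference of the gradient has norm at most $\|\Delta_{ij}v\|+M\|\Delta_iv\|\|\Delta_jv\|$. If it is $i$, that norm is at most
$$\|\Delta_jv(\sigma^i)\|+\|\Delta_jv(\sigma)\|\le\|\Delta_{ij}v\|+2\|\Delta_jv\|,$$
and symmetrically for $j$. Hence
$$\|\Delta_{ij}w_u\|\le\ell_u\big(\|\Delta_{ij}w_{u-1}\|+C(s_ub_{i,u}b_{j,u}+\omega_{i,u}b_{j,u}+\omega_{j,u}b_{i,u})\big).$$
Divide by $A_{t',u}$ and sum over $u$. The second claim follows from (4) and $\sum_u\omega_{i,u}\le A_{t',t}\,p_i$. ∎

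**Lemma A.3 (path length).** *Let Assumption 2.1 and (2) hold, with all $s_t\le s$, $k\ge n$ and $\rho=0$. Put $\tau=\sum_ts_t$. For every dataset, with probability at least $1-C(s)\tau^2/n$,*
$$\sum_t\|w_t-w_{t-1}\|\le1+\sqrt{20\tau}.$$

*Proof.* Write $F=F_S$ and $w=w_{t-1}$. Let $\bar v_t$ be the point reached from $w$ by the gradient flow of $F$ after time $s_t$. Put $w'=(1-\alpha)w+\alpha\bar v_t$ and $E_t=F(w)-F(\bar v_t)$. By Cauchy–Schwarz, $\|\bar v_t-w\|^2\le s_tE_t$. We show that
$$F(w')\le F(w)-\alpha E_t/10.\tag{5}$$

If $s_t\le1$, smoothness along the chord gives $F(w')\le F(w)-\alpha E_t+\frac{\alpha(1-\alpha)}2s_tE_t$, which suffices.

Suppose $s_t>1$. The gradient norm changes along the flow at relative rate at most $1$, so $E_t\ge\|\nabla F(\bar v_t)\|^2\int_0^1e^{-2u}du$. Thus $\|\nabla F(\bar v_t)\|\le1.53\sqrt{E_t}$. By (2), $\|w'-\bar v_t\|\le\frac12\sqrt{E_t}$. Hence $F(w')\le F(\bar v_t)+(0.765+0.125)E_t$, and (5) follows.

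Let $e_t$ be the distance between $\bar v_t$ and the last inner iterate. Each partial sum of the sampling noise in the round has $L^2$ norm at most $\eta_t\sqrt k$. The Euler errors sum to at most $k\eta_t^2$. Grönwall's inequality gives $\|e_t\|_{L^2}\le C(s)s_t/\sqrt n$. So $\sum_te_t\le1$ except with probability $C(s)\tau^2/n$.

On that event, (5) and $F(w_t)\le F(w')+e_t$ give $\sum_tE_t\le20/\alpha$. The path length is then at most $1+\alpha\sum_t\sqrt{s_tE_t}\le1+\sqrt{20\tau}$. ∎

For a function $X$ on the cube, define the pointwise quantities
$$G(X)=\Big(\sum_i[\Delta_iX]^2\Big)^{1/2},\qquad H(X)=\Big(\sum_{i\ne j}[\Delta_{ij}X]^2\Big)^{1/2}.$$
Both are subadditive in $X$. The reverse triangle inequality gives $\sum_j(\Delta_jG(X))^2\le H(X)^2$.

Suppose $\mu$ is a positive function with $H(X)\le\mu^2$, and let $\gamma=\max\{\mu,G(X)\}$. Considering increases and decreases of $\gamma$ separately shows that
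$$[\Delta_j\log\gamma]\le\max\{[\Delta_j\log\mu],\ 2|\Delta_jG(X)|/\gamma\}.$$
Therefore
$$G(\log\gamma)^2\le G(\log\mu)^2+4\mu^2.\tag{6}$$

In the next two lemmas, expectations are over uniform $\sigma$ and all constants are absolute.

**Lemma A.4 (anti-concentration).** *Let $u$ be a vector-valued function on the cube, and let $\mu\ge1$ and $W>0$ be scalar functions. Suppose that $H(u)\le\mu^2$, $G(\log\mu)\le\mu$ and $G(\log W)\le\mu$ everywhere. Then*
$$\mathbb E\big(W\,G(u)\,\mathbf 1_{\|u\|\le1}\big)\le C\,\mathbb E(W\mu).$$

*Proof.* Put $\gamma=\max\{\mu,G(u)\}$ and $\Theta=(\log\mu,\log W,\log\gamma)$. By (6), $G(\Theta)\le3\mu$.

Fix $m\in\mathbb Z^3$ and write $(\bar\mu,\bar W,\bar\gamma)=(e^{m_1},e^{m_2},e^{m_3})$. Let $\phi$ be $2-\|\Theta-m\|_\infty$ clipped to $[0,1]$. Then $\sum_i(\Delta_i\phi)^2\le9\mu^2$. On $E_m=\{\phi>0\}$, the functions $\mu,W,\gamma$ are within a factor $e^2$ of $\bar\mu,\bar W,\bar\gamma$. Define
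$$B_m=\{\lfloor\Theta\rfloor=m,\ \|u\|\le1,\ G(u)\ge6\mu\}.$$
We claim that
$$\bar\gamma\,\mathbb P(B_m)\le C\bar\mu\,\mathbb P(E_m).\tag{7}$$
This implies the lemma. Multiply (7) by $\bar W$ and sum over $m$, noting that each vertex lies in at most $64$ sets $E_m$. The vertices with $G(u)<6\mu$ contribute at most $6\,\mathbb E(W\mu)$.

To prove (7), assume $B_m\ne\emptyset$, so that $1\le\bar\mu\le\bar\gamma$. Let $\Pi_a$ be the projection onto the centered ball of radius $a$, and set
$$Z_i(\sigma)=\phi(\sigma)\phi(\sigma^i)\,\Pi_1(\Delta_iu(\sigma)).$$
Since $\Pi_2$ is monotone, $\langle\Delta_i\Pi_2u,Z_i\rangle\ge0$ everywhere. When $\|u\|\le1$, the map $\Pi_2$ is the identity within distance $1$ of $u$. Monotonicity then gives $\langle\Delta_i\Pi_2u,\Pi_1\Delta_iu\rangle\ge[\Delta_iu]^2$. On $B_m$ we have $\phi=1$, so Cauchy–Schwarz yields
$$\sum_i\langle\Delta_i\Pi_2u,Z_i\rangle\ge\sum_i\phi(\sigma^i)[\Delta_iu]^2\ge G(u)^2-3\mu G(u)\ge\bar\gamma^2/2.$$

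The field $Z_i$ is odd in $\sigma_i$, so $\mathbb E\langle\Delta_iY,Z_i\rangle=-2\,\mathbb E\langle Y,Z_i\rangle$ for every $Y$. Consequently
$$\tfrac12\bar\gamma^2\,\mathbb P(B_m)\le4\,\mathbb P(E_m)^{1/2}\Big(\mathbb E\Big\|\sum_iZ_i\Big\|^2\Big)^{1/2}.\tag{8}$$
Using oddness twice gives $\mathbb E\langle Z_i,Z_j\rangle=\frac14\mathbb E\langle\Delta_jZ_i,\Delta_iZ_j\rangle$ for $i\ne j$. Hence
$$\mathbb E\Big\|\sum_iZ_i\Big\|^2\le\sum_i\mathbb E\|Z_i\|^2+\tfrac14\sum_{i\ne j}\mathbb E\|\Delta_jZ_i\|^2.$$

The first sum is at most $C\bar\gamma^2\mathbb P(E_m)$. In the second, $\|\Delta_jZ_i\|$ is invariant under $\sigma\mapsto\sigma^j$. At the cost of a factor $2$, we may therefore restrict to vertices with $\sigma,\sigma^i\in E_m$. There,
$$\|\Delta_jZ_i\|\le2[\Delta_{ij}u]+\big(|\Delta_j\phi(\sigma)|+|\Delta_j\phi(\sigma^i)|\big)[\Delta_iu].$$
Summing squares over $j$ and then $i$ gives at most $C(\bar\mu^4+\bar\mu^2\bar\gamma^2)$. Thus $\mathbb E\|\sum_iZ_i\|^2\le C\bar\mu^2\bar\gamma^2\mathbb P(E_m)$, and (8) gives (7). ∎

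**Lemma A.5.** *Let $\Lambda,\lambda_0\ge1$ be numbers. Let $X_0,\dots,X_B$ be functions on the cube with $G(X_0)\le\lambda_0$ and $H(X_0)\le\lambda_0^2$. Suppose that for each $b\ge1$ there is $\nu\in\mathbb R_+^n$ with $\|\nu\|\le\lambda_0$ such that, everywhere,*
$$\|\Delta_iX_b\|\le\Lambda(\|\Delta_iX_{b-1}\|+\nu_i),$$
$$\|\Delta_{ij}X_b\|\le\Lambda\|\Delta_{ij}X_{b-1}\|+\Lambda(\|\Delta_iX_{b-1}\|+\nu_i)(\|\Delta_jX_{b-1}\|+\nu_j).$$
*Put $u_b=X_b-X_{b-1}$ and $W_b=\Lambda^{-([u_1]+\dots+[u_b])}$. Then $\mathbb E\big(W_BG(X_B)\big)\le\lambda_0(C_0\sqrt\Lambda)^B$ for an absolute $C_0\ge1$.*

*Proof.* Define $\lambda_b=\max\{3\sqrt\Lambda\,\lambda_{b-1},G(X_b)\}$. With $p_i=[\Delta_iX_{b-1}]+\nu_i$ we have $\|p\|\le2\lambda_{b-1}$ and $[\Delta_iX_b]\le\Lambda p_i$. So $\lambda_b\le3\Lambda\lambda_{b-1}$.

We also have
$$[\Delta_{ij}X_b]\le\Lambda[\Delta_{ij}X_{b-1}]+2\Lambda p_ip_j.$$
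This is trivial if $\|\Delta_{ij}X_{b-1}\|\ge1$, or if both first differences of $X_{b-1}$ have norm above $1$. It follows from the second hypothesis if neither does. If only the $i$-th does, then $p_i\ge1$, and we apply the first hypothesis to both terms of $\|\Delta_jX_b(\sigma)\|+\|\Delta_jX_b(\sigma^i)\|$.

By induction, $H(X_b)\le9\Lambda\lambda_{b-1}^2\le\lambda_b^2$. By (6) and induction, $G(\log\lambda_b)\le3\lambda_b$. Since $G(u_b)\le\lambda_b+\lambda_{b-1}$ and $\lambda_b\ge3\lambda_{b-1}$, we get $G(\log W_b)\le2\lambda_b\log\Lambda$. Finally, $H(u_b)\le10\Lambda\lambda_{b-1}^2$.

Lemma A.4 therefore applies to $u_b$, with $W=W_{b-1}$ and $\mu=4\sqrt\Lambda\,\lambda_{b-1}$. Where $\|u_b\|\le1$, we have $W_b\lambda_b\le W_{b-1}(\mu+G(u_b))$. Elsewhere $W_b=W_{b-1}/\Lambda$, so $W_b\lambda_b\le3W_{b-1}\lambda_{b-1}$. Hence
$$\mathbb E(W_b\lambda_b)\le C_0\sqrt\Lambda\,\mathbb E(W_{b-1}\lambda_{b-1}),$$
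and the lemma follows by iteration. ∎

### A.2 Proof of Lemma 2.4

For $\rho=0$, Lemma A.2 and (4) give $\sum_i\|\Delta_iw_T\|\le2e^sA/\alpha$, and we apply (3).

Now compare the runs with radius $\rho$ and radius $0$ on the same data and indices. Their distance $\delta_t$ satisfies $\delta_t\le\ell_t(\delta_{t-1}+\rho s_t)$, so $\delta_T\le\rho Ae^s/\alpha$ by (4). Their gaps therefore differ by at most $2\rho Ae^s/\alpha$. ∎

### A.3 Proof of Theorem 3.1

**Parameters.** Put $\ell=1-\alpha+\alpha e^s$ and $\ell'=\ell^{1-\varepsilon/4}$. Choose $\kappa\in[1/2,1)$ with $1-\alpha+\alpha e^{\kappa s}>\ell'$. Let $\theta=\theta(\alpha)\le1/4$ be a small constant, fixed below. For an integer $N$ set
$$R=\lceil\log_{\ell'}(N/\theta)\rceil,\qquad R_0=\lceil\log_{\ell'}(\sqrt n/\theta)\rceil.$$
Fix $N$ so large that $N\ge\ell^{(1-\varepsilon/2)(R+1)}$. For large $n$ we likewise have $\sqrt n\ge\ell^{(1-\varepsilon/2)(R_0+1)}$. Since $A^{1-\varepsilon}\ge\sqrt n$, this gives $T\ge R_0+1$.

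Put $J=\lfloor(T-R_0-1)/(R+1)\rfloor$ and $D=N^{2J}$. Then
$$\sqrt{nD}\ge\ell^{(1-\varepsilon/2)(T-R-1)}\ge A^{1-\varepsilon/2}/N.\tag{9}$$

**The objectives.** Let $z$ be uniform on $\{1,\dots,2n\}$, and let $e_0,\dots,e_{2n}$ be the standard basis of $\mathbb R^{2n+1}$. Take $y=(y_0,\dots,y_J)$ with $y_j\in(\mathbb R^{2n+1})^{\otimes N^{2j}}$.

Fix a smooth $U$ with $U(0)=0$, $U'\ge0$ and $|U''|\le1$, such that $U'(a)=a$ on $[0,1]$ and $U'=0$ on $[3,\infty)$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[\alpha/2,5]$ and supported in $[\alpha/4,6]$. Let $P_z$ be the orthogonal projection onto the complement of $e_0+\sqrt D\,e_z$. Define
$$\begin{aligned}
\mathrm{Record}&=-\tfrac\theta s\,\psi(\|y_0\|)\,\langle y_0,\ e_z+e_0/\sqrt n\rangle,\\
\mathrm{Grow}_j&=-\kappa\,U(\|y_j\|),\\
\mathrm{Copy}_j&=-\tfrac\theta{sN^2}\Big\langle\psi(N\|y_j\|)\,Ny_j,\ \ \chi(\|y_{j-1}\|)\big(y_{j-1}/\|y_{j-1}\|\big)^{\otimes N^2}\Big\rangle,\\
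\mathrm{Read}&=\theta\,\psi(\|y_J\|/4)\,\|P_z^{\otimes D}y_J\|^2.
\end{aligned}$$

The sequence $g_1,\dots,g_T$ begins with one round of Record and $R_0$ rounds of $\mathrm{Grow}_0$. For $j=1,\dots,J$ it continues with one round of $\mathrm{Copy}_j$ and $R$ rounds of $\mathrm{Grow}_j$. Any remaining rounds use the zero function. We add constants to these $T$ functions so that their values lie in $[0,16]$, and we set $g_{T+1}=\mathrm{Read}$.

**Regularity.** The Hessian of $\mathrm{Grow}_j$ has norm at most $\kappa$, because $|U''|\le1$ and $0\le U'(a)/a\le1$. The Hessians of Record and Read have norm at most $C\theta$. For Read this uses only that $P_z^{\otimes D}$ is a projection.

For Copy, let $u(\tau)$ be a curve on the unit sphere and put $p=N^2$. Since $u'\perp u$, tensor products with $u'$ in different sets of positions are orthogonal. Hence
$$\|(u^{\otimes p})'\|=\sqrt p\,\|u'\|,\qquad\|(u^{\otimes p})''\|\le p\|u''\|+2p\|u'\|^2.$$
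So both entries of the inner product in $\mathrm{Copy}_j$ have $l$-th derivative at most $C(\alpha)N^l$ for $l\le2$. The Hessian of $\mathrm{Copy}_j$ is therefore at most $C(\alpha)\theta$, uniformly in $N$. Choose $\theta$ so that these three Hessians have norm at most $1/2$.

The $l$-th derivative of $v\mapsto v^{\otimes p}$ on the unit ball has norm at most $p^l$ in every dimension. Thus all higher derivatives of the $g_t$ are bounded in terms of $l,\alpha,N$ alone. Lemma A.1 now provides the loss $f$ and the constants $M_l$.

**The trajectory.** We use Lemma A.1(b), with $n$ large.

*Record.* All query points have $\|y_0\|<1$, where the objective is linear. Let $\hat p\in\operatorname{span}(e_1,\dots,e_{2n})$ be the frequency vector of the $k$ values drawn in round $1$. The round ends at $y_0=\alpha\theta(\hat p+e_0/\sqrt n)$. Its norm lies in $[\alpha\theta/\sqrt n,1]$. Call its direction $u$.

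*Grow.* The direction of $y_j$ is preserved. Its norm follows $a\leftarrow a+\eta\kappa U'(\hat a)$, where $\hat a\in[(1-3s/n)a,a]$. The norm never decreases. It stays below $4$, because the steps are small and stop once $a\ge3.5$.

If the norm exceeds $1$ during a round, it is at least $\alpha$ after interpolation. Otherwise the round multiplies it by at least
$$1-\alpha+\alpha\big(1+\eta\kappa(1-3s/n)\big)^k\ge\ell'.$$
So each round takes $a$ to at least $\min\{\alpha,\ell'a\}$.

*Copy.* Suppose that $y_{j-1}$ has direction $v$ and norm in $[\alpha,4]$. Suppose also that $y_j$ is a multiple of $v^{\otimes N^2}$ with $N\|y_j\|<1$. The gradient in $y_{j-1}$ is then zero, because $v'\mapsto\langle v,v'\rangle^{N^2}$ is stationary on the sphere at $v'=v$. The gradient in $y_j$ is $-\frac\theta{sN}v^{\otimes N^2}$.

Starting from $y_j=0$, these conditions persist at every query point, since $\theta\le1/4$. The round ends at $y_j=\frac{\alpha\theta}Nv^{\otimes N^2}$.

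By the choice of $R_0$ and $R$, on every sample path the output has $y_J=a\,u^{\otimes D}$ with $a\in[\alpha,4]$. Lemma A.1(c) gives
$$f(w_T,z)=r^2\theta a^2\varphi_z,\qquad\varphi_z=\Big(1-\frac{(u_0+\sqrt D\,u_z)^2}{D+1}\Big)^D.$$

**The gap.** The vector $\hat p$ has at most $n$ nonzero entries. So $\|\hat p\|^2\ge1/n$ and $u_0^2\le1/2$. If $\hat p_z=0$, then $\varphi_z$ equals
$$\varphi_*=\big(1-u_0^2/(D+1)\big)^D\ge1/2.$$
For general $z$, dropping the term $Du_z^2$ and using $2D\ge D+1$ gives
$$\varphi_z\le\varphi_*\exp\big(-\sqrt D\,u_0u_z\big)=\varphi_*\exp\Big(-\sqrt{\frac Dn}\cdot\frac{n\hat p_z}{1+n\|\hat p\|^2}\Big).\tag{10}$$

Each $z$ with $\varphi_z<\varphi_*$ has empirical weight at least $1/n$ and population weight $1/(2n)$. Hence, on every sample path,
$$F_{\mathcal D}(w_T)-F_S(w_T)\ge\frac{r^2\theta\alpha^2}{2n}\sum_z(\varphi_*-\varphi_z)\ge0.\tag{11}$$

Counting collisions between draws gives $\mathbb E\|\hat p\|^2\le\frac1k+\frac1n+\frac1{2n}\le\frac3n$. So $n\|\hat p\|^2\le6$ with probability at least $1/2$. The values with $n\hat p_z\ge1/2$ carry at least half the mass of $\hat p$. On this event, Cauchy–Schwarz shows that there are at least $n/24$ of them.

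For each such value, (10) gives $\varphi_z\le\varphi_*\exp(-\sqrt{D/n}/14)$. By (11) and (9),
$$\epsilon_{gen}\ge c'\min\{1,\sqrt{D/n}\}\ge c\min\{1,A^{1-\varepsilon}/n\}.$$

**The training loss.** Assume $A^{1-\varepsilon}\ge n$ and $k\ge8n\log n$. Then (9) gives $\sqrt{D/n}\ge n^{\varepsilon/2}/N$.

Fix $i$. By Chernoff's inequality, $n\hat p_{z_i}\ge1/2$ except with probability $e^{-k/(8n)}\le1/n$. No index is drawn more than $3k/n$ times in round $1$, except with probability $ne^{-k/n}$. No value occurs more than $\log n$ times in $S$, except with probability $2n/\lceil\log n\rceil!$. The last two probabilities are $o(1/n)$.

Outside these three events, $n\|\hat p\|^2\le n\max_z\hat p_z\le3\log n$. Then (10) gives $f(w_T,z_i)=o(1/n)$. Since $f\le1$, we conclude that $\mathbb Ef(w_T,z_i)\le3/n$ for large $n$. ∎

### A.4 Proof of Theorem 3.3

By Section A.2 we may take $\rho=0$. If $A\le\sqrt n$, Lemma 2.4 suffices. If $A\ge n^{3/2}$, the bound is trivial. So assume $\sqrt n<A<n^{3/2}$. Jensen's inequality gives $\ell_t\ge e^{\alpha s_t}$, so $\tau=\sum_ts_t\le\alpha^{-1}\log A$.

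**Blocks of rounds.** Choose $\Lambda>e^s$ so large that $C_0\sqrt\Lambda\le(\Lambda e^{-s})^{(1+\varepsilon)/2}$. Let $t_0\ge0$ be the last round with $A_{0,t_0}\le\sqrt n$. Let $t_b$ be the last round up to $T$ with $A_{t_{b-1},t_b}\le\Lambda$, and stop at $t_B=T$.

Every block except the last stretches by at least $\Lambda e^{-s}$. Hence $(\Lambda e^{-s})^{B-1}\le e^sA/\sqrt n$, and
$$(C_0\sqrt\Lambda)^B\le C(A/\sqrt n)^{(1+\varepsilon)/2}.\tag{12}$$

**Applying Lemma A.5.** Put $\Gamma=C_1\Lambda$ and $X_b=\Gamma w_{t_b}$. Lemma A.2 gives the two recursive hypotheses of Lemma A.5, and (4) gives $\|\nu\|\le2\Gamma e^s/\alpha$.

For the initial conditions, let $p_i=2\sum_{u\le t_0}\omega_{i,u}/A_{0,u-1}$. Lemma A.2, applied from round $0$ to round $t_0$, shows that we can take
$$\lambda_0=\Gamma\big(2e^s/\alpha+\sqrt n\,\|p\|\big).$$
This number depends only on the sampled indices. We have $\mathbb E\sum_i\omega_{i,u}^2\le s_u^2(1/k+1/n)\le2s_u^2/n$. Minkowski's inequality and (4) then give $\mathbb E\lambda_0\le C$.

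**Conclusion.** Let $\mathcal E$ be the event of Lemma A.3. Its complement has probability at most $C\tau^2/n\le Cn^{-1/2}$. On $\mathcal E$,
$$W_B\ge\Lambda^{-\Gamma(1+\sqrt{20\tau})}\ge cA^{-\varepsilon/2}.$$
By Cauchy–Schwarz and $\Gamma\ge1$, we have $\sum_i[\Delta_iw_T]\le\sqrt n\,G(X_B)$. Apply Lemma A.5 conditionally on the $2n$ data points and the indices. With (3) and (12), this gives
$$|\epsilon_{gen}|\le\mathbb P(\mathcal E^c)+\frac{CA^{\varepsilon/2}}{\sqrt n}\,\mathbb E\big(W_BG(X_B)\big)\le C\,\frac{A^{1/2+\varepsilon}}{n^{3/4}}.\qquad∎$$

### A.5 Proof of Corollary 4.1

Condition (1) gives $\log(1/\alpha)\le\alpha^{-2}\le s/100$. At rate $\alpha$ we therefore have $A\ge(\alpha e^s)^T\ge n^{0.99\cdot1.05}$, so $A^{0.97}\ge n$. Theorem 3.1 with $\varepsilon=0.03$ gives $\mathcal G_M(\alpha)\ge c$ for $M=M_3$.

At rate $1$, condition (2) holds. Any schedule with $\eta_t\le s/k$ has $A\le e^sn^{1.05}$. Theorem 3.3 with $\varepsilon=0.02$ gives
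$$\mathcal G_M(1)\le C\big(n^{0.546-0.75}+n^{1.05-1.25}\big)\le Cn^{-1/5}.$$

At rate $e^{-s}$, each $\ell_t$ is at most $2$. Since $s\ge100$, we get $A\le2n^{0.01}$. Lemma 2.4 then gives $\mathcal G_M(e^{-s})\le Cn^{-9/10}$. ∎
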